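# The batch-size trade-off of SGD with generic shuffling, and locally decodable codes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Our subject is the finite-sum problem

$$\min_{w\in\mathbb R^d}\ F(w):=\frac1N\sum_{i=1}^N f(w;i)\tag{1}$$

and the mini-batch method below. The batch size $B$ divides $N$, and $m=N/B$ is the number of updates per epoch.

**Algorithm 1** (mini-batch SGD with generic shuffling)

> **Input:** a point $\tilde w_0$, permutations $\pi^{(1)},\dots,\pi^{(T)}$ of $[N]$, step sizes $\eta_{t,j}$.
> **For** $t=1,\dots,T$:
> 1. Set $w=\tilde w_{t-1}$ and cut $\pi^{(t)}$ into consecutive batches $S_{t,1},\dots,S_{t,m}$ of size $B$.
> 2. For $j=1,\dots,m$, update $w\leftarrow w-\frac{\eta_{t,j}}B\sum_{i\in S_{t,j}}\nabla f(w;i)$.
> 3. Set $\tilde w_t=w$.
>
> **Output:** $\tilde w_T$.

The paper [1] asks how convergence changes as $B$ moves from $1$ to $N$, in particular when nothing is assumed about the permutations. Its strongly convex bound for that regime is $\tilde O(1/T^2)$ for every $B$, and it leaves the trade-off open.

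We study the question for the best possible step sizes. They lie in $[0,1/L]$ and may depend on the permutations, but not on the functions. Let $F$ be strongly convex, let the components have Lipschitz gradients and Hessians, and fix the problem parameters, with the condition number above a universal constant. We prove three things.

1. **The trade-off exists.** For $B\le N/2$ and $T$ at least a polynomial in $N$, the worst-case error is $\Theta(B^2/(NT)^2)$. This improves the known arbitrary-order rate by the factor $(N/B)^2$.
2. **Error-correcting codes delay it.** Certain locally decodable codes with message length $k$ give permutations on which no step sizes beat order $1/T^2$ while $T\le k$. If $3$ divides $N/B$, the delay is at least $B/7$ epochs. For every fixed $B\ge13$, it exceeds every power of $\log N$ along an infinite sequence of $N$.
3. **Every long delay yields a code.** When $N/B$ is large enough, the delay is at most polynomial in the message length of the best $B$-query smooth code of length $N$. It is therefore bounded for $B=1$ and polylogarithmic for $B=2$. A delay of $N^{\Omega(1)}$ at a fixed $B$ would give constant-query locally decodable codes of polynomial length. To our knowledge, their existence is still open.

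The difficulty is that one step size serves a whole batch. Extra weight given to a batch must later be taken back through different batches. The batches of a locally decodable code make this impossible.

### 1.1 Different Algorithm Regimes

The closest earlier results fall into three groups.

1. **Generic shuffling.** The rate $\tilde O(1/T^2)$ appears in [15, 17], and [13] sharpens its dependence on the condition number for convex components. It is tight for the incremental gradient method with a constant step [11, 19]. Constant steps are also assumed in the strongly convex lower bounds tabulated in the survey [7].
2. **Random reshuffling.** For large $T$ the mini-batch rate is $\tilde O(1/(NT^2))$, again independent of $B$ [23]. For $B=1$ and a Lipschitz Hessian it improves to $\tilde O(1/(NT)^2+1/(NT^3))$ [12].
3. **Designed orders.** For $B=1$, orders computed from gradients reach $\tilde O(1/(NT)^2)$ [14], which is optimal for constant steps [5]. Combining an order with its reverse cancels the leading order-dependent error [16, 18].

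We cancel that same error while leaving the order and the batches as given. Producing commutator terms by oscillating inputs is a classical idea in control theory [20]. From coding theory we use smooth codes [9], their description by widths [3, 4], and matching vector codes [6, 22]. We know of no earlier link between these codes and the convergence of SGD.

## 2 Our contributions

The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 Assumptions

**Assumption 1.** *(a) $F_*=\inf F$ is finite and $F(\tilde w_0)-F_*\le\Delta$. (b) Each $f(\cdot;i)$ has an $L$-Lipschitz gradient. (c) Each $f(\cdot;i)$ has a $\rho$-Lipschitz Hessian.*

**Assumption 2** (Mean bounded variance). *For all $w$,*
$$\frac1N\sum_i\|\nabla f(w;i)-\nabla F(w)\|^2\le\Theta\|\nabla F(w)\|^2+\sigma^2 .$$

**Assumption 3** (Strong convexity). *$F$ is $\mu$-strongly convex, and its minimizer satisfies $\frac1N\sum_i\|\nabla f(w_*;i)\|^2\le\sigma^2$. We write $\kappa=L/\mu$.*

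Only Assumption 1(c) is additional to those of [1]. The components need not be convex. All our lower bounds use quadratics, so they hold for every $\rho\ge0$.

### 2.2 Convergence types

In the strongly convex case we study the last iterate through the minimax error

$$\mathcal E(N,B,T)=\max_{\pi^{(1)},\dots,\pi^{(T)}}\ \inf_{\eta_{t,j}\in[0,1/L]}\ \sup\ \big[F(\tilde w_T)-F_*\big].$$

The supremum runs over all problems and starting points that satisfy Assumptions 1 and 3, in any dimension. To measure when the rate $1/T^2$ can first be beaten, define the **onset**

$$T_\theta(N,B)=\min\Big\{T_0:\ \mathcal E(N,B,T)\le\frac{\theta\sigma^2}{\mu T^2}\ \text{ for all }T\ge T_0\Big\}.$$

In the non-convex case we bound an average of squared gradient norms.

### 2.3 Codes

A locally decodable code lets one recover any message symbol from a few codeword symbols, even after a constant fraction of the codeword is corrupted. We use two versions, one for each direction.

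**Definition 4** (Code width). Let

$$\mathcal W(N,B,k)=\max\ \mathbb E_b\sup_{z\in\mathbb R^N}\ \frac1k\sum_{j=1}^k b_j\cdot\frac1m\sum_{S\in M_j}y_{j,S}\,\sin\Big(\sum_{i\in S}z_i\Big).$$

Here $b$ is uniform on $\{\pm1\}^k$. The maximum runs over partitions $M_1,\dots,M_k$ of $[N]$ into sets of size $B$, and over weights $y_{j,S}\in[-1,1]$. Let $k_\delta(N,B)$ be the least $k$ with $\mathcal W(N,B,k)\le\delta$.

Think of $z$ as an encoding of the message $b$. To guess $b_j$, a decoder reads a random set $S\in M_j$ and outputs a sign with mean $y_{j,S}\sin(\sum_{i\in S}z_i)$. Every position is read with probability $B/N$, so the decoder is smooth in the sense of [9]. Thus $k_\delta$ is the first message length at which such codes cannot achieve average correlation above $\delta$.

**Definition 5** (Additive code). A $q$-query additive code of dimension $k$ and length $\nu$ consists of functions $z_1,\dots,z_k:[\nu]\to\{-1,0,1\}$ and partitions $M_1,\dots,M_k$ of $[\nu]$ into sets of size $q$, such that each $z_t$

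- takes each of its three values $\nu/3$ times,
- is constant on every set of $M_t$, and
- sums to zero on every set of $M_s$ for $s\ne t$.

A message $x\in\mathbb R^k$ is encoded as $\sum_tx_tz_t$. Summing the codeword over a set of $M_t$ on which $z_t\neq0$ reveals $x_t$.

### 2.4 Generic Shuffling results: upper bounds

**Theorem 6.** *Let $\varepsilon\in(0,1]$ and $k=k_\delta(N,B)$, where $\delta=c_0\varepsilon^{18}$ and $c_0$ is a universal constant. There is an integer $n\le Ck^6\varepsilon^{-50}$ with the following property. For every sequence of permutations, each bound below is attained by step sizes in $[0,1/L]$ that depend only on the permutations and the stated parameters.*

*(a) (Strongly convex) Under Assumptions 1 and 3,*
$$F(\tilde w_T)-F_*\le C\Big(\varepsilon+\frac BN\Big)^2\frac{L^2\sigma^2}{\mu^3T^2}+C\,\frac{n^4}{T^4}\Big(\frac{(L^2\sigma+\rho\sigma^2)^2}{\mu^5}+\kappa^8\Delta\Big).$$

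*(b) (Non-convex) Under Assumptions 1 and 2, if $J=\lfloor T/n\rfloor\ge1$ and $0<h\le c/(nL\sqrt{1+\Theta})$, then*
$$\frac1J\sum_{s=0}^{J-1}\|\nabla F(\tilde w_{sn})\|^2\le\frac{8\Delta}{hT}+C\Big(\varepsilon+\frac BN\Big)^2L^2\sigma^2h^2+C(nh)^4(L^2\sigma+\rho\sigma^2)^2 .$$

With $\varepsilon=B/N$, a tuned $h$ and large $T$, part (b) gives $O\big((L\sigma\Delta B/(NT))^{2/3}\big)$. The corresponding bound in [1] has no factor $B/N$.

We sketch the proof. To second order, the permutations enter the error through an antisymmetric matrix. It records the signed areas enclosed by the cumulative weights given to the samples. Small oscillations of the step sizes can sweep out the opposite areas, but they leave the samples with unequal total weights. We give the oscillations random signs and look for a small repair that restores equality. By duality, either such a repair exists or the signs can be decoded locally.

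### 2.5 Generic Shuffling results: lower bounds

From here to the end of Section 2, assume $\kappa\ge\kappa_0$ for a universal constant $\kappa_0\ge16$, and $\Delta\ge\sigma^2/\mu>0$.

**Theorem 7.** *Suppose that a $q$-query additive code of dimension $k$ and length $\nu$ exists, that $B\ge13q/6$, and that $\nu/q$ divides $m$. Then, for a universal $c_1>0$,*
$$\mathcal E(N,B,T)\ge c_1\frac{\sigma^2}{\mu T^2}\qquad\text{for all }T\le k .$$
*On the same permutations, randomized step sizes in $[0,1/L]$ drawn independently of the functions have worst-case expected error at least $c\sigma^2/(\mu T^2\log^2 2T)$. Convex quadratic components in dimension at most three suffice for both bounds.*

The code forces the steps of each epoch to be nearly balanced among three kinds of batches. Balanced steps move the iterate around a triangle, and the areas of these triangles add up.

**Theorem 8.** *If $B\le N/2$ and $mT\ge\kappa^4$, then $\displaystyle\mathcal E(N,B,T)\ge c\,\frac{L^2\sigma^2B^2}{\mu^3N^2T^2}$.*

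### 2.6 The trade-off and its onset

**Corollary 9** (Trade-off). *There is a constant $C'$, depending only on $L,\mu,\rho,\sigma,\Delta$, such that for $B\le N/2$ and $T\ge C'N^C$,*
$$c\,\frac{L^2\sigma^2B^2}{\mu^3N^2T^2}\le\mathcal E(N,B,T)\le C\,\frac{L^2\sigma^2B^2}{\mu^3N^2T^2}.$$

**Corollary 10** (Onset). *Fix $0<\theta<c_1$. There are $\delta,m_0,C'>0$, depending only on $\theta,L,\mu,\rho,\sigma,\Delta$, such that the following hold whenever $m\ge m_0$.*

*(a) $T_\theta(N,B)\le C'k_\delta(N,B)^{12}$. In particular, $T_\theta(N,1)=O(1)$, $T_\theta(N,2)=O(\log^{12}N)$, and $T_\theta(N,B)$ is at most polynomial in $N$ for all $B$.*

*(b) If $3$ divides $m$, then $T_\theta(N,B)\ge B/7$.*

*(c) If $B\ge13$ and $m$ is a power of $6$, then*
$$T_\theta(N,B)\ge\exp\Big(c\,\frac{(\log\log m)^2}{\log\log\log m}\Big).$$

*(d) Suppose that, for some fixed $B$ and $\alpha>0$, $T_\theta(N,B)\ge N^\alpha$ for infinitely many $N$. Then there is an infinite family of binary $B$-query locally decodable codes of polynomial length, with constant error tolerance and constant advantage.*

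If the batches stay the same and only their order changes, their averages can be treated as single components. The onset is then bounded, by (a). So the delays in (b) and (c) are caused by regrouping the samples.

## 3 Conclusion

For strongly convex problems with Lipschitz Hessians, the trade-off sought in [1] holds for arbitrary permutations once the step sizes may depend on them. The error is eventually of order $B^2/(NT)^2$. The number of epochs before any substantial gain appears is bounded below and above in terms of locally decodable codes.

We have not determined that number exactly. Our two notions of code differ, and we do not know whether the onset is polylogarithmic for $3\le B\le12$. The upper bound is an existence result: it looks ahead in the permutations, and its exponents are too large for practical use. Theorem 7 does not cover steps above $1/L$ or steps chosen from observed gradients.

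## References

[1] *Convergence of mini batch SGD*. Manuscript.

[2] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[3] J. Briët, Z. Dvir, S. Gopi. Outlaw distributions and locally decodable codes. *Theory of Computing*, 2019.

[4] J. Briët, S. Gopi. Gaussian width bounds with applications to arithmetic progressions in random settings. *IMRN*, 2020.

[5] J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. *ICML*, 2023.

[6] K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.*, 2012.

[7] K. Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798.

[8] V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica*, 2000.

[9] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

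[10] I. Kerenidis, R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *JCSS*, 2004.

[11] Y. Kim, J. Cha, C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. *ICML*, 2025.

[12] J. Li. Centered permutation prefixes for SGD with random reshuffling: sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578.

[13] Z. Liu, Z. Zhou. On the last-iterate convergence of shuffling gradient methods. *ICML*, 2024.

[14] Y. Lu, W. Guo, C. De Sa. GraB: finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.

[15] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.

[16] L. M. Nguyen, D. T. Phan, J. Kalagnanam. Learning to shuffle: block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260.

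[17] L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. *JMLR*, 2021.

[18] S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: is random optimal? *ICLR*, 2022.

[19] I. Safran, O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.

[20] H. J. Sussmann, W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. *CDC*, 1991.

[21] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[22] S. Yekhanin. Towards 3-query locally decodable codes of subexponential length. *J. ACM*, 2008.

[23] C. Yun, S. Rajput, S. Sra. Minibatch vs local SGD with shuffling: tight convergence bounds and beyond. *ICLR*, 2022.

## 4 Appendix

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$.

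### 4.1 Useful Lemmas

**Lemma 11.** *Let $\Sigma_p$ be the $p\times p$ matrix with entries $\operatorname{sign}(t-s)$, and let $A$ be antisymmetric with $\|A\|_*\le1$. For $r>0$, split the symmetric matrix $\Sigma_p\otimes A$ as $H_1+H_2$, where $H_1$ carries the eigenvalues of modulus greater than $r$. Then $\operatorname{rank}H_1\le2p/r$, $\|H_2\|_F^2\le4pr$, and the $p$ diagonal blocks of $H_2$ vanish.*

*Proof.* The matrix $\Sigma_p$ is skew-circulant, with eigenvalues $\mathrm i\cot\frac{(2j-1)\pi}{2p}$ for $1\le j\le p$. Since $\cot x\le1/x$ on $(0,\pi/2]$, at most $2p/u$ of them have modulus above $u$. Summing over the singular values of $A$ gives the same count for $\Sigma_p\otimes A$. This bounds the rank, and gives $\|H_2\|_F^2\le\int_0^r2u\,(2p/u)\,du=4pr$.

Finally, $H_2=\sum_s\Sigma^{(s)}\otimes A_s$. Here $A_s$ is the part of $A$ with singular value $s>0$, and $\Sigma^{(s)}$ is the part of $\Sigma_p$ with singular values at most $r/s$. Each $\Sigma^{(s)}$ is antisymmetric, so its diagonal is zero. ∎

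**Lemma 12.** *For $0<\delta<1$,*
$$k_\delta(N,1)\le C\delta^{-2},\qquad k_\delta(N,2)\le C\delta^{-2}\log N,\qquad k_\delta(N,B)\le C\delta^{-2}N\log(2B/\delta).$$

*Proof.* For $B=1$, each position contributes at most $\mathbb E|\sum_jb_jy_{j,\{i\}}|/(kN)$. Hence $\mathcal W\le k^{-1/2}$.

The case $B=2$ is a form of the two-query bound of [10]. Let $Y_j$ be the weighted adjacency matrix of the matching $M_j$, so that $\|Y_j\|\le1$. With $x_i=e^{\mathrm iz_i}$, the $j$-th average in Definition 4 equals $\operatorname{Im}(x^\top Y_jx)/N$. The matrix Rademacher inequality [21] gives
$$\mathcal W\le\frac1k\,\mathbb E\Big\|\sum_jb_jY_j\Big\|\le\sqrt{2\ln(2N)/k}.$$

In general, round each $z_i$ to a multiple of $2\pi/p$, where $p=\lceil2\pi B/\delta\rceil$. Each sine changes by at most $\delta/2$, and $p^N$ choices remain. The subgaussian maximal inequality gives $\mathcal W\le\delta/2+\sqrt{2N\ln p/k}$. ∎

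**Lemma 13.** *Additive codes exist with the following parameters.*

*(a) $q=3^{h-1}$, $\nu=3^h$ and $k=(3^h-1)/2$, for every $h\ge1$.*

*(b) $q=6$, $\nu=6^h$ and $k\ge\exp(c\log^2h/\log\log h)$, for every large $h$.*

*Proof.* (a) Choose a nonzero vector $v_t$ on each line through the origin of $\mathbb F_3^h$. Let $z_t(x)=v_t\cdot x$, read as an element of $\{-1,0,1\}$, and let $M_t$ consist of its three level sets. For $s\ne t$, the function $z_t$ is equidistributed on each level set of $z_s$.

(b) This is a matching vector code [6, 22]. Grolmusz [8] gives $k\ge\exp(c\log^2h/\log\log h)$ pairs $u_t,v_t\in\mathbb Z_6^{h-2}$ such that $u_s\cdot v_t=0$ if and only if $s=t$. Append $(1,0)$ to each $u_t$ and $(0,1)$ to each $v_t$.

Let $M_t$ be the partition of $\mathbb Z_6^h$ into cosets of the six-element group generated by $u_t$. Put $z_t(x)=\frac2{\sqrt3}\sin(\frac\pi3\,v_t\cdot x)$. This function takes the values $-1,0,1$ equally often and is constant on the sets of $M_t$. For $s\ne t$ it sums to zero on the sets of $M_s$, because $\sum_{j=0}^5e^{\mathrm i\pi j(u_s\cdot v_t)/3}=0$. ∎

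**Lemma 14.** *Fix $B$ and $\delta$. If $\mathcal W(N,B,k)>\delta$, then there is a binary $B$-query locally decodable code of length $2N$ and message length $\Omega(k)$. The implied constant, the error tolerance and the advantage depend only on $B$ and $\delta$.*

*Proof.* For each $b$ take a maximizing $z$. Store at position $i$ two independent random signs with means $\cos z_i$ and $\sin z_i$. The sine of a sum of $B$ angles is a signed sum of $2^{B-1}$ products of these means.

The decoder picks a uniform $S\in M_j$ and a uniform one of these signed products. It evaluates the product on the stored signs and multiplies by a random sign with mean $y_{j,S}$. Its average correlation with $b_j$ exceeds $2^{1-B}\delta$, and it reads each bit with probability at most $B/N$. Fixing the best stored signs for each $b$ gives an average-case smooth code.

We now apply the average-case to worst-case reduction of [3]. For fixed query number, smoothness and advantage, it turns an average-case smooth code of message length $k$ into a locally decodable code of message length $\Omega(k)$. The length and query number are unchanged, and the error tolerance and advantage are constant. ∎

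### 4.2 Cancelling the order-dependent term

In this subsection $\mathbb R^N$ carries the inner product $\langle u,v\rangle=\frac1N\sum_iu_iv_i$, with norm $|u|$. Let $P_t$ be the orthogonal projection that averages over the batches of epoch $t$.

A *modulation* of $n$ consecutive epochs is a sequence $\xi=(\xi_t)$ with $P_t\xi_t=\xi_t$. We write $|\xi|^2=\sum_t|\xi_t|^2$. A modulation is *admissible* if its entries lie in $[-1,1]$ and $\sum_t\xi_t=0$. In that case the multipliers $a_t=\mathbf 1+\xi_t$ lie in $[0,2]$, are constant on batches, and give every sample total weight $n$.

Define $W_{ij}=\frac1N\sum a_{t,i}a_{s,j}$. The sum runs over the pairs $(t,s)$ for which sample $i$ in epoch $t$ is used in a strictly later update than sample $j$ in epoch $s$. The *area* of $\xi$ is $\Omega=W-W^\top$.

**Proposition 15.** *With $\varepsilon$ and $k$ as in Theorem 6, there is $n\le Ck^6\varepsilon^{-50}$ such that any $n$ epochs have an admissible modulation with $\|\Omega\|\le\varepsilon n$.*

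The first lemma is where codes enter.

**Lemma 16** (Repair). *If a modulation $\xi^\circ$ has entries in $[-\frac14,\frac14]$, then some admissible $\xi$ satisfies*
$$|\xi-\xi^\circ|^2\le2\sup_{z\in\mathbb R^N}\sum_t\langle\xi_t^\circ,\sin(P_tz)\rangle ,$$
*where the sine acts entrywise.*

*Proof.* By duality for feasible convex quadratic programs, the minimum of $\frac12|\xi-\xi^\circ|^2$ over admissible $\xi$ equals
$$\sup_z\ \min_\xi\ \sum_t\Big[\tfrac12|\xi_t-\xi_t^\circ|^2+\langle\xi_t,P_tz\rangle\Big],$$
where now $\xi$ ranges over all modulations with entries in $[-1,1]$.

Consider an entry with $y=(P_tz)_i$. Choose $\xi_{t,i}=\xi^\circ_{t,i}-\bar y$, where $\bar y$ is $y$ clipped to $[-\frac12,\frac12]$. The entry then contributes $\xi^\circ_{t,i}y-\int_0^{|y|}\min(s,\frac12)\,ds$. Since $\frac14(1-\cos s)\le\min(s,\frac12)$, the integral is at least $\frac14|y-\sin y|$. The contribution is therefore at most $\xi^\circ_{t,i}\sin y$. ∎

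**Lemma 17** (One direction). *There is $n_1\le Ck^2\varepsilon^{-16}$ with the following property. For any $n_1$ epochs and any antisymmetric $A$, some admissible modulation satisfies $\langle A,\Omega\rangle\le\frac12\varepsilon n_1\|A\|_*$.*

*Proof.* We may assume $\|A\|_*=1$. Put
$$R=48/\varepsilon,\quad\gamma=(\varepsilon/32)^2,\quad M=C_1/\gamma,\quad\ell=\lceil C_2k\varepsilon^{-15}\rceil,\quad n_1=\lceil16k\ell/\varepsilon\rceil .$$
The universal constants are chosen in the order $C_1,c_0,C_2$. Separating pairs of visits within one epoch from the others gives

$$\langle A,\Omega\rangle=\sum_t\langle A,D_t\rangle+(\text{a linear form in }\xi)+Q(\xi),\qquad Q(\xi)=2\sum_{t>s}\langle\xi_t,A\xi_s\rangle .\tag{2}$$

The within-epoch matrix $D_t$ satisfies $D_t=P_tD_tP_t$, and its entries have modulus at most $4/N$. Thus $|\langle A,D_t\rangle|\le\|D_t\|_F\le4$ for every admissible $\xi$.

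*Step 1: active epochs.* Let $I_t$ be the diagonal projection onto the samples $i$ with $N\sum_j(P_tAP_t)_{ij}^2\le R^2$. These samples form a union of batches, and they exclude at most $N/R^2$ samples. Put $K_t=I_tP_tAP_tI_t$. Since $\|D_t-I_tD_tI_t\|_F\le4\sqrt2/R\le\varepsilon/8$,
$$|\langle A,D_t\rangle|\le\varepsilon/8+4\|K_t\|_F .$$

Call $t$ *active* if $\|K_t\|_F^2\ge\gamma$. An inactive epoch contributes at most $\varepsilon/4$. So $\xi=0$ proves the lemma if at most $\varepsilon n_1/16$ epochs are active.

Otherwise select $k\ell$ active epochs and group them into $k$ consecutive windows of $\ell$ each. We will find an admissible $\xi$ supported on them with $Q(\xi)\le-4n_1$. Then (2) is nonpositive for one of $\pm\xi$. On the selected epochs, $Q$ is the quadratic form of $\Sigma_{k\ell}\otimes A$.

*Step 2: an oscillation in each window.* Number the epochs of a window $1,\dots,\ell$, and put $\alpha=M/\ell\le1$. Independently for each window, draw $x_1\sim\mathcal N(0,N\cdot\mathrm{Id})$ and set
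$$x_{t+1}=e^{-\alpha K_t}x_t,\qquad u_t=(x_{t+1}-x_t)/\alpha .$$
The matrices $e^{-\alpha K_t}$ are orthogonal, so all $x_t$ have the same law.

We can write $u_t=K_t\Phi_tx_t$ with $\|\Phi_t\|\le1$. Hence $P_tu_t=u_t$ and $\mathbb E|u_t|^2\le1$, and each entry of $u_t$ is a centered Gaussian of variance at most $R^2$. If $\mathrm i\omega_l$ are the eigenvalues of $K_t$, then $|\omega_l|\le1$ and
$$\mathbb E\langle u_t,Ax_t\rangle=\frac1\alpha\langle e^{-\alpha K_t}-\mathrm{Id},K_t\rangle=-\frac1\alpha\sum_l\omega_l\sin(\alpha\omega_l)\le-\frac\gamma2 .$$

Let $u^{(j)}$ be this modulation in window $j$, extended by zero. Its sum $p_j=\sum_tu_t$ is the image of $x_1$ under a matrix of norm at most $2/\alpha$. Since $\sum_{s<t}u_s=(x_t-x_1)/\alpha$,
$$\mathbb E\,Q(u^{(j)})=\frac2\alpha\,\mathbb E\Big[\sum_t\langle u_t,Ax_t\rangle-\langle p_j,Ax_1\rangle\Big]\le-\frac{\gamma\ell}\alpha+\frac4{\alpha^2}\le-\frac{\gamma\ell^2}{2M},$$
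provided $C_1\ge8$.

A centered Gaussian quadratic form $Y$ satisfies $\mathbb EY^4\le15(\mathbb EY^2)^2$. Hölder's inequality then gives $\mathbb P(Y\le0)\ge1/60$. Condition each window on the event

$$Q(u^{(j)})\le-\gamma\ell^2/(2M).\tag{3}$$

The windows stay independent. The expectation of a nonnegative function of one window grows by a factor of at most $60$, and that of two windows by at most $60^2$.

*Step 3: interactions between windows.* For $\lambda\in\mathbb R^k$ put $u(\lambda)=\sum_j\lambda_ju^{(j)}$. Then
$$Q(u(\lambda))=\sum_j\lambda_j^2Q(u^{(j)})+\lambda^\top X\lambda,\qquad X_{jj'}=\operatorname{sign}(j-j')\langle p_j,Ap_{j'}\rangle .$$

Apply Lemma 11 with $p=k$ and $r=20$. It gives $X=X_1+X_2$, where $\operatorname{rank}X_1\le k/10$ and $(X_2)_{jj'}=\langle p_j,(H_2)_{jj'}p_{j'}\rangle$. The diagonal of $X_2$ is zero. Independence gives
$$\mathbb E\|X_2\|_F^2\le C\alpha^{-4}\|H_2\|_F^2\le Ck\alpha^{-4}.$$

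Let $U^2=R/\sqrt\delta$, and let $v^{(j)}$ be $u^{(j)}$ with its entries clipped to $[-U,U]$. Gaussian fourth moments give $\mathbb E|u^{(j)}-v^{(j)}|^2\le C\ell R^2/U^2$. By Markov's inequality we can fix a realization that satisfies (3) for all $j$, as well as

$$\|X_2\|_F^2\le Ck\alpha^{-4},\qquad\sum_j|u^{(j)}|^2\le Ck\ell,\qquad\sum_j|u^{(j)}-v^{(j)}|^2\le Ck\ell R^2/U^2 .\tag{4}$$

*Step 4: repair.* For $b\in\{\pm1\}^k$, apply Lemma 16 on the selected epochs to $\xi^\circ(b)=\sum_jb_jv^{(j)}/(4U)$, and call the result $\xi(b)$. Split the sum in that lemma into $\ell$ sums, each containing one epoch from every window. Definition 4 bounds the expected supremum of each by $k\delta/4$. Hence
$$\mathbb E_b|\xi(b)-\xi^\circ(b)|^2\le k\ell\delta/2 .$$

Put $\hat\xi^{(j)}=\mathbb E_b[b_j\xi(b)]$. For every unit vector $\lambda$, the modulation $\hat\xi(\lambda)=\sum_j\lambda_j\hat\xi^{(j)}$ is admissible. Indeed, it sums to zero, and its entries are bounded by $\mathbb E|\sum_j\lambda_jb_j|\le1$.

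Write $4U\hat\xi^{(j)}=u^{(j)}+e^{(j)}$ and $e(\lambda)=\sum_j\lambda_je^{(j)}$. Bessel's inequality and (4) give

$$\sum_j|e^{(j)}|^2\le Ck\ell\,(U^2\delta+R^2/U^2)\le C\sqrt{c_0}\,\varepsilon^8k\ell .\tag{5}$$

*Step 5: choosing $\lambda$.* Each of the following five conditions holds for all unit vectors in some subspace of $\mathbb R^k$ of codimension at most $k/10$:

1. $X_1\lambda=0$.
2. $|\lambda^\top X_2\lambda|\le C\alpha^{-2}=C\ell^2/M^2$.
3. $|u(\lambda)|^2\le C\ell$.
4. $|e(\lambda)|^2\le C\sqrt{c_0}\,\varepsilon^8\ell$.
5. $e(\lambda)$ is orthogonal to the eigenvectors of $\Sigma_{k\ell}\otimes A$ whose eigenvalues exceed $20\ell$ in modulus.

For conditions 2–4, use (4) and (5) and discard the top singular directions. For condition 5, use Lemma 11.

So some unit $\lambda$ satisfies all five. For $C_1$ large, (3) and the first two conditions give $Q(u(\lambda))\le-\gamma\ell^2/(4M)=-c\varepsilon^4\ell^2$. For $c_0$ small, the other three give
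$$Q(u(\lambda)+e(\lambda))\le Q(u(\lambda))+20\ell\big(2|u(\lambda)||e(\lambda)|+|e(\lambda)|^2\big)\le-\tfrac c2\varepsilon^4\ell^2 .$$
Dividing by $16U^2\le C\varepsilon^{-10}$ yields $Q(\hat\xi(\lambda))\le-c\varepsilon^{14}\ell^2$. For $C_2$ large, this is at most $-4n_1$. ∎

*Proof of Proposition 15.* We follow Blackwell's approachability argument [2]. Concatenate admissible blocks of $n_1$ epochs. Their areas add, because each block gives all samples the same weight. Each block has $\|\Omega\|_F\le n_1^2$.

Let $\mathcal C$ be the set of antisymmetric matrices of operator norm at most $\varepsilon n_1/2$. Let $Z_J$ be the area of the first $J$ blocks, and let $JY$ be its Frobenius projection onto $J\mathcal C$, with $Y=0$ when $J=0$. Put $A=Z_J-JY$. Then $\|Y\|_F\le n_1^2$ and
$$\langle A,Y\rangle=\max_{Y'\in\mathcal C}\langle A,Y'\rangle=\tfrac12\varepsilon n_1\|A\|_* .$$

Lemma 17 supplies a next block with $\langle A,\Omega-Y\rangle\le0$. Therefore
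$$\operatorname{dist}_F\big(Z_{J+1},(J+1)\mathcal C\big)^2\le\|A+\Omega-Y\|_F^2\le\|A\|_F^2+4n_1^4 .$$
It follows that $\|Z_J\|\le\varepsilon n_1J/2+2n_1^2\sqrt J$. Take $J=\lceil16n_1^2/\varepsilon^2\rceil$ and $n=n_1J$. ∎

### 4.3 Convergence Results (Theorem 6)

Call $n$ consecutive epochs a *cycle*, and take its multipliers from Proposition 15. Given $h>0$, use step size $ha/m$ on a batch with multiplier $a$, and put $\tau=nh$. Epochs after the last complete cycle use step size zero.

Let $G(w)^2=\frac1N\sum_i\|\nabla f(w;i)\|^2$. Then $G\le\sigma+\Lambda\|\nabla F\|$, with $\Lambda=\sqrt{1+\Theta}$ under Assumption 2 and $\Lambda=\kappa$ under Assumption 3.

**Lemma 18.** *There is a universal $c_2\in(0,\frac12]$ such that, if $\tau L\Lambda\le c_2$, a cycle from $w$ to $w^+$ satisfies*
$$F(w^+)\le F(w)-\frac\tau4\|\nabla F(w)\|^2+C\tau\,\beta(\tau)^2,\qquad\beta(\tau)=\Big(\varepsilon+\frac1m\Big)\frac{L\sigma\tau}n+(L^2\sigma+\rho\sigma^2)\tau^2 .$$

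*Proof.* Write $g_i=\nabla f(w;i)$, $H_i=\nabla^2f(w;i)$ and $G=G(w)$. Every sample has total weight $n$. So the largest distance $r$ from $w$ during the cycle satisfies $r\le\tau(G+Lr)$, and hence $r\le2\tau G$.

At any iterate $w'$ of the cycle,
$$\|\nabla f(w';i)-g_i-H_i(w'-w)\|\le\min(2\rho\tau^2G^2,\ 4L\tau G).$$
Replacing the earlier gradients in $w'-w$ by their values at $w$ changes it by at most $2\tau^2LG$. For a matrix $A$, put $A[w]=\frac1N\sum_{ij}A_{ij}H_ig_j$. Summing the updates gives
$$\big\|w^+-w+\tau\nabla F(w)-h^2W[w]\big\|\le2\tau^3L^2G+\min(2\rho\tau^3G^2,\ 4\tau^2LG).$$

Cauchy–Schwarz gives $\|A[w]\|\le\|A\|LG$. Moreover, $2W=\frac{n^2}N\mathbf 1\mathbf 1^\top-E+\Omega$, where $E$ collects the pairs of visits in the same update and $\|E\|\le4n/m$. Since $(\mathbf 1\mathbf 1^\top/N)[w]=\nabla^2F(w)\nabla F(w)$,
$$h^2\|W[w]\|\le\tfrac12\tau^2L\|\nabla F(w)\|+\tau h\,(2/m+\varepsilon/2)\,LG .$$

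Write $w^+=w-\tau(\nabla F(w)+e)$. There are two cases.

- If $\sigma\le\Lambda\|\nabla F(w)\|$, then $\|e\|\le C\tau L\Lambda\|\nabla F(w)\|\le\frac12\|\nabla F(w)\|$ for $c_2$ small.
- Otherwise $G\le2\sigma$, and $\|e\|\le\frac12\|\nabla F(w)\|+C\beta(\tau)$.

In both cases the claim follows from the smoothness bound $F(w^+)\le F(w)-\frac\tau2\|\nabla F(w)\|^2+\frac\tau2\|e\|^2$. ∎

*Proof of Theorem 6.* All step sizes are at most $2\tau\le1/L$. For (b), keep $h$ fixed, sum Lemma 18 over the cycles, and use $J\tau\ge hT/2$.

For (a), use $\tau_s=12/(\mu(s+s_0))$ in cycle $s=0,1,\dots$, where $s_0=\lceil12\kappa^2/c_2\rceil$. Put $\Delta_s=F(\tilde w_{sn})-F_*$ and $\beta_s=\beta(\tau_s)$. Since $\|\nabla F\|^2\ge2\mu(F-F_*)$, we have
$$\Delta_{s+1}\le\Big(1-\frac6{s+s_0}\Big)\Delta_s+\frac{12C\beta_s^2}{\mu(s+s_0)},\qquad\beta_{s+1}^2\ge\Big(1-\frac4{s+s_0}\Big)\beta_s^2 .$$
Induction gives $\Delta_s\le(s_0/(s+s_0))^4\Delta+6C\beta_s^2/\mu$. Take $s=\lfloor T/n\rfloor$ and use $s+s_0\ge T/n$. ∎

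### 4.4 Lower Bound from Codes (Theorem 7)

By scaling, assume $\mu=\sigma=1$. Then $L\ge\kappa_0$ and $\Delta\ge1$.

**The permutations.** Put $r=\lfloor6B/(13q)\rfloor\ge1$. We use two families of *code samples*. Each family contains $rmq/\nu$ copies of every position in $[\nu]$. The remaining $(B-2rq)m$ samples are *signal samples*, divided equally among the colors $1,2,3$.

A batch in epoch $t$ contains $r$ copies of a set of $M_t$ from the first family, $r$ copies of a set of $M_t$ from the second, and $B-2rq$ signal samples. There are $m/3$ batches of each of three types:

| Type | $z_t$ on first family | $z_t$ on second family | Signal color |
|---|---|---|---|
| 1 | $1$ | $0$ | 1 |
| 2 | $-1$ | $1$ | 2 |
| 3 | $0$ | $-1$ | 3 |

By Definition 5, such batches can be chosen to partition the samples. Each epoch presents all batches of type 1, then type 2, then type 3. Each code family fills a fraction $\psi=rq/B\ge3/13$ of a batch, and signal samples fill a fraction $\varphi\ge1/13$.

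**Notation.** Number the updates $j=1,\dots,K=mT$, and put
$$\Pi_j=\prod_{l>j}(1-\eta_l),\qquad\omega_j=\eta_j\Pi_j=\Pi_j-\Pi_{j-1}.$$
Let $a_{t,1},a_{t,2},a_{t,3}$ be the sums of $\omega_j$ over the updates of each type in epoch $t$. Let $v_1,v_2,v_3\in\mathbb R^2$ be the unit vectors at angles $2\pi/3,\,4\pi/3,\,2\pi$, and let $\mathsf J$ be rotation by $\pi/2$. Define
$$s_t=\sum_ia_{t,i},\qquad\delta_t=\sum_ia_{t,i}v_i,\qquad R^2=\sum_ts_t^2 .$$
The vector $\delta_t$ measures the imbalance of epoch $t$. Let $U$ be the largest of
$$\sum_t\|\delta_t\|^2,\qquad\max_t\Big\|\sum_{u\le t}\delta_u\Big\|^2,\qquad\max_t\Big|\sum_{u'<u\le t}\langle\mathsf J\delta_u,\delta_{u'}\rangle\Big| .$$
Let $\mathcal G$ be the worst-case error of the given step sizes, taken in expectation if they are random.

**Lemma 19** (The code forces balance). *We have $\mathbb E\,\Pi_0^2\le2\mathcal G$ and $\mathbb E\,U\le CT\mathcal G\log^22T$. For deterministic step sizes, $U\le CT\mathcal G$.*

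*Proof.* With $f(w;i)=w^2/2$ and $\tilde w_0=1$, the output is $\Pi_0$. This gives the first bound.

For a unit vector $x\in\mathbb R^T$, take $f(w;i)=w^2/2-g_iw$ and $\tilde w_0=0$. Here $g=\sum_tx_tz_t$ on the first family and $g=0$ elsewhere. By Definition 5, the $z_t$ have mean zero and are pairwise orthogonal. So $w_*=0$ and $\frac1N\sum_ig_i^2\le1$.

The output is $\psi\sum_tx_t(a_{t,1}-a_{t,2})$. Using the second family instead gives $\psi\sum_tx_t(a_{t,2}-a_{t,3})$. Since $\delta_t=(a_{t,1}-a_{t,2})v_1-(a_{t,2}-a_{t,3})v_3$,

$$\mathbb E\Big\|\sum_tx_t\delta_t\Big\|^2\le C\mathcal G\|x\|^2\qquad\text{for all }x\in\mathbb R^T.\tag{6}$$

For deterministic steps, take $x$ to be each of the two coordinate sequences of $(\delta_t)$. This gives $\sum_t\|\delta_t\|^2\le C\mathcal G$, so $U\le(\sum_t\|\delta_t\|)^2\le CT\mathcal G$.

For random steps, let $V=\sum_I\|\sum_{t\in I}\delta_t\|^2$, summed over the dyadic intervals $I\subseteq[T]$. By (6), $\mathbb EV\le CT\mathcal G\log2T$. Every prefix of $[T]$ is a disjoint union of at most $\log_22T$ dyadic intervals. Cauchy–Schwarz therefore bounds the first two quantities in $U$ by $V\log_22T$. The same bound holds for the pairs in the third quantity that lie in different intervals. Pairs within one interval contribute at most $V$ in total, as one sees by halving the intervals repeatedly. Hence $U\le CV\log2T$. ∎

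**Lemma 20** (Balance forces error). *There are a universal $\zeta>0$ and a fixed problem in the class, with convex quadratic components in $\mathbb R^3$, whose error is at least $cR^4$ whenever $U\le\zeta^2R^2$.*

*Proof.* Let $0<\beta\le1/26$ be a small constant, and write $w=(x,y)\in\mathbb R^2\times\mathbb R$. Code samples have $f=\frac12\|x\|^2+y^2$. Signal samples of color $i$ have
$$f=\tfrac12\|x\|^2+y^2-\frac\beta\varphi\big(\langle v_i,x\rangle+y\langle\mathsf Jv_i,x\rangle\big).$$
Then $F=\frac12\|x\|^2+y^2$. All component Hessians have eigenvalues in $[\frac12,3]$, and all component gradients at zero have norm at most $1$. Start at zero.

Write the iterates as $(\beta x_j,\beta^2y_j)$, and let $p_j\in\{v_1,v_2,v_3\}$ be the vector of update $j$. Then
$$x_j=(1-\eta_j)x_{j-1}+\eta_j(p_j+\beta^2y_{j-1}\mathsf Jp_j),\qquad y_j=(1-2\eta_j)y_{j-1}+\eta_j\langle\mathsf Jp_j,x_{j-1}\rangle .$$
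By induction, $\|x_j\|\le2$ and $|y_j|\le1$. The variables $X_j=\Pi_jx_j$ and $Y_j=\Pi_j^2y_j$ satisfy the exact identities

$$\begin{aligned}X_j&=X_{j-1}+\omega_j(p_j+\beta^2y_{j-1}\mathsf Jp_j),\\ Y_j&=Y_{j-1}+\omega_j\langle\mathsf Jp_j,X_{j-1}\rangle+\omega_j^2\big(\langle\mathsf Jp_j,x_{j-1}\rangle-y_{j-1}\big).\end{aligned}\tag{7}$$

*The main term.* Put $\Gamma_j=\sum_{l\le j}\omega_lp_l$ and $A_j=\sum_{l\le j}\omega_l\langle\mathsf Jp_l,\Gamma_{l-1}\rangle$. For $\zeta\le1$ we have $\|\Gamma_j\|\le\sqrt U+\max_ts_t\le2R$.

Since $a_{t,i}=s_t/3+\frac23\langle\delta_t,v_i\rangle$, the pairs of updates inside a completed epoch $t$ contribute to $A_j$ the amount
$$-\tfrac{\sqrt3}2\big(a_{t,1}a_{t,2}+a_{t,2}a_{t,3}-a_{t,1}a_{t,3}\big)=-\tfrac{\sqrt3}{18}s_t^2+O(s_t\|\delta_t\|).$$
Pairs from different completed epochs contribute at most $U$ in modulus. The updates of an incomplete epoch contribute at most $2R^2$. Also $\sum_ts_t\|\delta_t\|\le\zeta R^2$. For $\zeta$ small, therefore,

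$$\max_j|A_j|\le CR^2,\qquad|A_K|\ge R^2/20 .\tag{8}$$

*The error terms.* Let $M=\max_j|Y_j|$. Summing (7) and exchanging the order of summation gives
$$Y_j-A_j=\beta^2\sum_{l\le j}\omega_ly_{l-1}\langle\Gamma_j-\Gamma_l,p_l\rangle+\sum_{l\le j}\omega_l^2\big(\langle\mathsf Jp_l,x_{l-1}\rangle-y_{l-1}\big).$$
Since $\Pi_{l-1}\ge\Pi_l/2$,
$$\sum_l\omega_l|y_{l-1}|\le\int_0^\infty\min(1,4M/u^2)\,du=4\sqrt M .$$
So the first term is at most $16\beta^2R\sqrt M$ in modulus. The same estimate gives $\|X_l\|\le2R+4\sqrt M$.

Using $|y_{l-1}|\le|y_{l-1}|^{1/2}$, we get $\|x_{l-1}\|+|y_{l-1}|\le H/\Pi_l$ with $H=4R+10\sqrt M$. We split the second sum in two.

- Terms with $\Pi_l\ge H\sqrt L$ total at most $\sum_l\omega_l^2/\sqrt L\le R^2/\sqrt L$.
- The other terms have $\sum\omega_l\le H\sqrt L$, so they total at most $H\sum\eta_l\omega_l\le H^2/\sqrt L$.

Altogether,
$$|Y_j-A_j|\le C(\beta^2+L^{-1/2})(R^2+M)\qquad\text{for all }j.$$
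Take $\beta$ small and $\kappa_0$ large. Then (8) gives first $M\le CR^2$ and then $|Y_K|\ge R^2/40$. The final error is at least $(\beta^2Y_K)^2\ge cR^4$. ∎

*Proof of Theorem 7.* Let $c'$ be a small constant. We may assume $\mathcal G\le c'/T^2$ for deterministic steps, and $\mathcal G\le c'/(T^2\log^22T)$ for random steps, since otherwise the claim holds. By Lemma 19, the event
$$\Pi_0\le\tfrac12\quad\text{and}\quad U\le\zeta^2/(4T)$$
holds surely in the first case, and with probability at least $\frac12$ in the second. On this event $\sum_ts_t=1-\Pi_0\ge\frac12$, so $R^2\ge1/(4T)$. Lemma 20 now gives $\mathcal G\ge c/T^2$. ∎

### 4.5 Lower Bound for Many Epochs (Theorem 8)

Use the same batches in every epoch, with identical components within a batch. Put $\beta=L/2\ge8\mu$ and
$$f_s(x,u)=\tfrac\mu2x^2+2\mu(u-1)^2-s\beta xu .$$
Take $s=1$ on $\lfloor m/2\rfloor$ batches and $s=-\lfloor m/2\rfloor/\lceil m/2\rceil$ on the others. Then $s$ has mean zero and $\frac12\le|s|\le1$. The components are $L$-smooth, $w_*=(0,1)$, and the gradients at $w_*$ have norm at most $\beta$.

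Start at $(0,1-z_0)$, where $z_0=\mu^2/\beta^2$. At the end we scale lengths by $\sigma/\beta$ and function values by $\sigma^2/\beta^2$. This puts the problem in our class, with initial gap at most $\sigma^2/\mu$.

Let $R(x)=\sqrt{1+x^2}$ and $Z=R(x)-u$. One update moves by $\eta v$, where $v=-\nabla f_s$. It gives $Z^+=Z+\eta\langle\nabla Z,v\rangle+D$, where $D\ge0$ is the Taylor remainder of the convex function $R$. Direct computation gives
$$\langle\nabla Z,v\rangle=4\mu(R-1)-\frac{\mu x^2}R-\Big(4\mu+\frac{s\beta x}R\Big)Z .$$
We have $R-1\ge x^2/(2R)$ and $\eta(4\mu+\beta)\le1$. Hence $Z$ stays nonnegative.

Put $\bar Z=\min(Z,z_0)$. Since $\beta|x|\bar Z\le\frac12\mu x^2+\frac12\mu\bar Z$,

$$Z^+\ge(1-5\eta\mu)\bar Z+\frac{\eta\mu x^2}{2R}+D .\tag{9}$$

Consider a final stretch of updates with $\sum\eta\mu\in[1,2]$, or the whole run if its total is below $1$. Over this stretch $\prod(1-5\eta\mu)\ge c$. If $Z\ge z_0$ before one of its updates, then (9) gives a final value $Z\ge cz_0$. This includes the case of the whole run.

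Otherwise $Z<z_0$ before every update of the stretch, so $R/2\le u\le R$. The first coordinate of $v$ then has modulus between $\beta R/8$ and $LR$. Thus $R$ at most doubles along the update. Since $R''=R^{-3}$, we get $D\ge c\eta^2\beta^2/R$.

An update with $R\ge2$ gains at least $\frac34\eta\mu$ in (9). An update with $R<2$ gains at least $c\eta^2\beta^2$. One of these two kinds has $\sum\eta\mu\ge\frac12$, and there are at most $mT$ updates. By Cauchy–Schwarz, in all cases the final value satisfies
$$Z\ge c\min\big(\kappa^{-2},\ \kappa^2/(mT)\big)=c\kappa^2/(mT).$$

Finally, $Z$ is $\sqrt2$-Lipschitz and vanishes at $w_*$. After scaling, the error is at least $c\mu(\sigma/L)^2\kappa^4/(mT)^2$, as claimed. ∎

### 4.6 Trade-off and Onset (Corollaries 9 and 10)

*Proof of Corollary 9.* Take $\varepsilon=B/N$ in Theorem 6(a). By Lemma 12, $n\le CN^C$. The second term of the bound is at most the first once $T\ge C'mn^2$. Theorem 8 gives the lower bound. ∎

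*Proof of Corollary 10.* (a) Take $\varepsilon=\min(1,c\sqrt\theta/\kappa)$ and $m_0\ge1/\varepsilon$. The first term of Theorem 6(a) is then at most $\theta\sigma^2/(2\mu T^2)$. The same holds for the second term once $T$ exceeds a constant multiple of $n^2=O(k_\delta^{12})$. Lemma 12 gives the special cases.

(b) We may assume $B\ge7$. Let $q$ be the largest power of $3$ with $13q/6\le B$. Lemma 13(a) gives $\nu/q=3$ and $k\ge q>2B/13$. Apply Theorem 7.

(c) Apply Theorem 7 to the code of Lemma 13(b) with $6^{h-1}=m$.

(d) By (a), $k_\delta(N,B)\ge(N^\alpha/C')^{1/12}$ for infinitely many $N$. Apply Lemma 14 with $k=k_\delta(N,B)-1$. ∎
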